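# Information inequality problem with two negative terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information inequality compares two non-negative combinations of joint entropies. If the smaller side has one term, validity is a fractional covering condition. We show that with two terms the problem is as hard as in general. Every information inequality can be transformed in polynomial time into one of the form $\sum_i c_ih(\mathbf X_i)\ge h(\mathbf Y)+h(ABC)$, where $c_i\geq 0$ and $A,B,C$ are single variables. The transformation preserves validity and invalidity over both entropic functions and polymatroids. By the recent undecidability theorem for the general problem, validity of such inequalities over entropic functions is undecidable. With $h(AB)$ in place of $h(ABC)$, it is in polynomial time. We deduce that, for every rational $\theta>1$, it is undecidable whether a full conjunctive query with two key constraints has at most $N^\theta$ answers whenever each relation has at most $N$ tuples. Two dichotomies follow for fixed constraints whose attributes may be replaced by tuples of variables. Functional dependencies give a polynomial-time size exponent if they have a unique minimal key, and degree constraints give a polynomial-time entropic bound if they are acyclic. In all other cases, comparing the respective quantity with $\theta$ is undecidable.

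## 1 Introduction

An information inequality is a statement about joint entropies of the form

$$c_1h(\mathbf X_1)+\dots+c_kh(\mathbf X_k)\ \ge\ d_1h(\mathbf Y_1)+\dots+d_lh(\mathbf Y_l)\qquad(c_i,d_j\ge0).\tag{1}$$

We call the terms on the right its *negative terms*. If $l=1$, then by Shearer's lemma [7] the inequality is valid exactly when the weights $c_i$ cover each variable of $\mathbf Y_1$ at least $d_1$ times. In general, a valid inequality need not even follow from the polymatroidal axioms. The first such *non-Shannon* inequality, found by Zhang and Yeung [25], has six negative terms.

In database theory, additional negative terms come from integrity constraints. The AGM bound on the output size of a join uses only relation sizes and needs one negative term [4]. Each functional dependency or degree constraint contributes one more. The resulting entropic bound is asymptotically tight, while its relaxation, the polymatroid bound, is not [3, 9, 10, 23]. The two bounds coincide and are computable in polynomial time if the constraints are acyclic [21] or simple, that is, conditioned on at most one variable [2, 15]. Im et al. [14] ask for further parameters that make the polymatroid bound tractable.

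Abo Khamis et al. [1] introduced the *information inequality problem*, which is to decide whether (1) is valid. Hannula [13] proposed to locate the boundary between its easy and hard cases through syntactic restrictions, in particular on the sets $\mathbf Y_j$. He showed that the problem is in polynomial time if each $\mathbf Y_j$ is a singleton or the full set, and studied sets of size two over normal polymatroids. Recently Chen [6] and Konstantinidis, Li and Mogavero [17] proved that the general problem is undecidable. Chen's proof works for a fixed number of variables, and hence for a fixed but large number of negative terms. Konstantinidis et al. also found a tractable restriction of the left-hand side. These results leave open how far beyond Shearer's lemma one can go before the problem becomes hard.

This paper shows that the second negative term already brings the full difficulty. We reduce the general problem in polynomial time to inequalities with two negative terms, one of which has three variables. The same reduction works for entropic functions and for polymatroids. If one of the two terms has at most two variables, the problem is in polynomial time. More generally, we consider bounds on the number and sizes of the negative terms that leave at least one size unrestricted, and we classify all of them except one.

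We then turn to full conjunctive queries. Two keys suffice to make the worst-case output size undecidable, the polymatroid bound non-tight, and the threshold problem for that bound as hard as under arbitrary degree constraints. If attributes may be replaced by tuples of variables, we determine exactly which fixed sets of functional dependencies, and which fixed sets of degree constraints, are tractable. All our undecidability statements rest on the theorem of [6, 17]. The reductions themselves do not.

Our construction labels the edges of a cycle by quotients of random group elements. Such labels are familiar from Dowling geometries and partition representations of matroids [8, 18, 20], and their additive versions appear in [6, 17, 19]. Here they serve to merge many negative terms into two. The result is similar in spirit to the reduction of multiple-unicast network coding to two unicasts [16], which, however, does not bound the number of functional dependencies.

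## 2 Preliminaries

Boldface letters denote finite sets of variables, juxtaposition denotes union, and a variable is identified with its singleton. We put $[n]=\{1,\dots,n\}$. Logarithms are to base two.

### 2.1 Relational databases

All relations are finite, and $R[\mathbf S]$ is the projection of $R$ on $\mathbf S$. A relation over $\mathbf X$ satisfies the *functional dependency* (FD) $\mathbf U\to\mathbf V$ if tuples that agree on $\mathbf U$ agree on $\mathbf V$. If $\mathbf U\to\mathbf X$ holds, then $\mathbf U$ is a *key*. Keys need not be minimal.

A *query* is a self-join-free full conjunctive query $Q(\mathbf X)=\bigwedge_iR_i(\mathbf X_i)$, where $\mathbf X=\bigcup_i\mathbf X_i$. Let $\Delta$ be a set of FDs, each attached to an atom containing its variables. The *size exponent* $\alpha(Q,\Delta)$ is the least $\alpha$ such that $|Q(D)|\le N^\alpha$ for all $N\geq1$ and all databases $D$ that satisfy $\Delta$ and have at most $N$ tuples per relation.

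The $r$th direct power of a database preserves FDs and raises all relation sizes and the output size to the power $r$. Hence a bound $|Q(D)|=O(N^\theta)$ already implies $\alpha(Q,\Delta)\le\theta$. Without FDs, the size exponent is the fractional edge cover number, which is computable in polynomial time [4].

### 2.2 Information theory

A *polymatroid* over $\mathbf X$ is a monotone submodular function $h:2^{\mathbf X}\to\mathbb R$ with $h(\emptyset)=0$. We write
$$h(\mathbf V\mid\mathbf U)=h(\mathbf{UV})-h(\mathbf U),\qquad I(\mathbf V;\mathbf W\mid\mathbf U)=h(\mathbf V\mid\mathbf U)-h(\mathbf V\mid\mathbf{UW}).$$
For a polymatroid, the first quantity is non-increasing in $\mathbf U$. The second is symmetric in $\mathbf V,\mathbf W$ and non-decreasing in both.

A function is *entropic* if it gives the joint entropies of random variables with finite ranges. It is *almost entropic* if it is a limit of entropic functions. The *step function* $s^{\mathbf V}$ is $1$ on the sets that meet $\mathbf V$ and $0$ on the others. A *normal polymatroid* is a non-negative combination of step functions. The normal, entropic, almost entropic and general polymatroids satisfy
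$$\mathrm N\subseteq\Gamma^*\subseteq\overline{\Gamma^*}\subseteq\Gamma,$$
and $\overline{\Gamma^*}$ is a convex cone [24].

An inequality is given as the list of its terms, with rational coefficients in binary. It is *valid* over a class if every member satisfies it. By continuity, validity over $\Gamma^*$ and over $\overline{\Gamma^*}$ coincide. Two inequalities are *equivalid* if, for each of $\Gamma^*$ and $\Gamma$, either both or neither are valid over that class.

Order $\mathbf X$ as $A_1,\dots,A_n$, with *prefixes* $\mathbf P_i=A_1\cdots A_i$. The *greedy vector* of a polymatroid $h$ is $w(A_i)=h(A_i\mid\mathbf P_{i-1})$. Vectors are extended to sets by summation. By submodularity $w(\mathbf S)\le h(\mathbf S)$, with equality on prefixes. In particular, Shearer's lemma holds for all polymatroids.

Let $G$ be a finite group with subgroups $G_A$, $A\in\mathbf X$. Put $G_{\mathbf S}=\bigcap_{A\in\mathbf S}G_A$ and $G_\emptyset=G$. The *group function* $h(\mathbf S)=\log(|G|/|G_{\mathbf S}|)$ is the entropic function of the cosets $gG_A$ of a uniformly random $g\in G$.

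**Theorem 1** (Chan and Yeung [5]). *An inequality that is not valid over $\Gamma^*$ fails for some group function.*

**Theorem 2** ([6, Theorem 2], [17, Theorem 1.2]). *Validity over $\Gamma^*$ is co-r.e.-complete. By [6], this holds even for some fixed number of variables.*

We also use a standard closure property. Suppose that each $A\in\mathbf X$ is assigned a set $A^*\subseteq\mathbf X'$, and write $\mathbf S^*=\bigcup_{A\in\mathbf S}A^*$.

**Lemma 3.** *Let $\mathbf E\subseteq\mathbf X'$. If $f$ is a polymatroid (resp. almost entropic) over $\mathbf X'$, then so is the function $\mathbf S\mapsto f(\mathbf S^*\mid\mathbf E)$ over $\mathbf X$.*

*Proof.* The polymatroidal axioms follow from $(\mathbf{ST})^*=\mathbf S^*\mathbf T^*$ and $(\mathbf S\cap\mathbf T)^*\subseteq\mathbf S^*\cap\mathbf T^*$. If $f$ is entropic, the new function is an average of entropic functions, one for each value of $\mathbf E$. It is thus almost entropic, and the general case follows by taking limits. ∎

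With $\mathbf E=\emptyset$, the lemma lets us add a variable that *stands for* a set of existing variables.

## 3 Intractable cases

### 3.1 Two negative terms

Our main result is the following normal form.

**Theorem 4.** *Given an inequality $\phi$, one can compute in polynomial time an equivalid inequality*
$$\sum_i a_ih(\mathbf S_i)\ \ge\ h(\mathbf B_0)+h(\mathbf B_1)\qquad(a_i\ge0),\tag{2}$$
*where $\mathbf B_0$ and $\mathbf B_1$ partition the variables and $|\mathbf B_0|=3$. Moreover:*

1. *If $\phi$ is not valid over $\Gamma^*$, then (2) fails for $\mathbf S\mapsto\log|R[\mathbf S]|$, for some non-empty relation $R$ with keys $\mathbf B_0$ and $\mathbf B_1$.*
2. *If $\phi$ is not valid over $\Gamma$, then (2) fails for a polymatroid $f$ with $f(\mathbf B_0)=f(\mathbf B_1)=f(\mathbf B_0\mathbf B_1)$.*

We first sketch the idea. If each negative term were evaluated on its own independent sample, their sum would be a single joint entropy. We must then certify that the samples describe the same distribution. To do so, we place them on a cycle and label each edge by a symmetry that carries one sample to the next. Given all the labels, the samples collapse into one. Checking an edge costs a negative term. But an even cycle is the union of two perfect matchings, and the checks within a matching are independent. Each matching therefore costs only one negative term.

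Let $\phi$ have the form (1) over $\mathbf X$. We call $\phi$ *prepared* if $\sum_ic_i=\sum_jd_j=1$ and $l\ge4$ is even. Every inequality can be prepared by adding multiples of $h(\emptyset)$ to both sides and scaling. Empty sets and zero coefficients are allowed. Indices $j\in[l]$ are read cyclically.

For each $j$, introduce a copy $A^j$ of every $A\in\mathbf Y_j$ and one further variable $Z_j$. Introduce also two variables $E_0,E_1$. For $e\in\{0,1\}$ define
$$\mathbf K_j=\{A^j\mid A\in\mathbf Y_j\}\cup\{Z_j\},\qquad \mathbf B_e=\{E_e\}\cup\bigcup_{j\equiv e\ (\mathrm{mod}\ 2)}\mathbf K_j .$$
Put $\mathbf E=E_0E_1$ and $\mathbf X'=\mathbf B_0\mathbf B_1$. Subscripts of $E$ and $\mathbf B$ are read modulo two. For $A\in\mathbf X$, let $A^*$ be the possibly empty set of its copies.

Let $\phi^\circ$ be the following inequality over $\mathbf X'$:
$$\sum_ic_if(\mathbf X_i^*\mathbf E)+\sum_jd_jf(Z_j)+\sum_jf(\mathbf K_j\mathbf K_{j+1}E_j)\ \ge\ f(\mathbf X')+\sum_jf(\mathbf K_jE_j).\tag{3}$$

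**Lemma 5.** *If $\phi$ is valid over $\Gamma$ (resp. $\Gamma^*$), then so is $\phi^\circ$.*

*Proof.* Let $f$ be a polymatroid (resp. entropic) over $\mathbf X'$. By Lemma 3, the function $\mathbf S\mapsto f(\mathbf S^*\mid\mathbf E)$ satisfies $\phi$. The terms $f(\mathbf E)$ cancel because $\phi$ is prepared, so
$$\sum_ic_if(\mathbf X_i^*\mathbf E)\ge\sum_jd_jf(\mathbf Y_j^*\mathbf E).$$
Since $\mathbf K_j\subseteq\mathbf Y_j^*Z_j$, we have $f(\mathbf Y_j^*\mathbf E)+f(Z_j)\ge f(\mathbf K_j\mathbf E)$. The chain rule, applied around the cycle starting from $j$, gives
$$f(\mathbf K_j\mathbf E)+\sum_{t\in[l]}f(\mathbf K_{t+1}\mid\mathbf K_tE_t)\ \ge\ f(\mathbf X').\tag{4}$$
Average the last two inequalities with the weights $d_j$ and add them to the first. The result is (3). ∎

For the converse we lift a counterexample to $\mathbf X'$.

**Lemma 6.** *Let $h$ be a polymatroid over $\mathbf X$ and let $\gamma\ge h(\mathbf X)$. There is a polymatroid $f$ over $\mathbf X'$ such that, for all $j\in[l]$ and $\mathbf S\subseteq\mathbf X$:*

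1. *$f(\mathbf K_j)=\gamma$, $\ f(E_j)=l\gamma/2$, $\ f(\mathbf E)=(l-1)\gamma$, and $f(\mathbf B_j)=f(\mathbf X')=l\gamma$;*
2. *$f(\mathbf K_{j+1}\mid\mathbf K_jE_j)=0$;*
3. *$f(Z_j)=\gamma-h(\mathbf Y_j)$ and $f(\mathbf S^*\mid\mathbf E)\le h(\mathbf S)$.*

*If $h$ is a group function of $G$ and $\gamma=\log|G|$, then $f$ can be chosen entropic. In that case each $Z_j$ is uniformly distributed on its support, and so is each union of sets of the forms $\mathbf K_j$, $\{A^j\}$ and $\{E_e\}$.*

*Proof.* We treat group functions here and general polymatroids in Appendix A.

Let $g_1,\dots,g_l$ be independent and uniform in $G$. Define
$$A^j=g_jG_A,\qquad E_e=\big(g_{j+1}g_j^{-1}\big)_{j\equiv e\ (\mathrm{mod}\ 2)}.$$
The copies $A^j$, $A\in\mathbf Y_j$, together determine the coset $g_jG_{\mathbf Y_j}$. Number the elements of each left coset of $G_{\mathbf Y_j}$ from $1$ to $|G_{\mathbf Y_j}|$, and let $Z_j$ be the number of $g_j$. Then $\mathbf K_j$ and $g_j$ determine each other. Also, $Z_j$ is uniform with entropy $\log|G_{\mathbf Y_j}|=\gamma-h(\mathbf Y_j)$.

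Item 2 holds because $g_j$ and $E_j$ determine $g_{j+1}$. For each $e$, the pairs $\{j,j+1\}$ with $j\equiv e$ partition $[l]$. Hence $E_e$ is uniform on $G^{l/2}$, and $\mathbf B_e$ determines all the $g_j$. The first $l-1$ quotients are independent and uniform, and they determine the last one. This proves Item 1.

The value of $\mathbf E$ determines every $g_jg_1^{-1}$. As $A^j=(g_jg_1^{-1})\,g_1G_A$, the values of $\mathbf E$ and $g_1G_{\mathbf S}$ determine that of $\mathbf S^*$. Thus $f(\mathbf S^*\mid\mathbf E)\le h(\mathbf S)$, which completes Item 3.

Finally, view $\mathbf K_j$, $A^j$ and $E_e$ as functions on the group $G^l$. Their fibres are the left cosets of the subgroups
$$\{x\mid x_j=1\},\qquad\{x\mid x_j\in G_A\},\qquad\{x\mid x_j=x_{j+1}\text{ for all }j\equiv e\},$$
respectively. The fibres of a tuple of these functions are the left cosets of an intersection of such subgroups. They therefore have equal size. ∎

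We call $f$ a *lift* of $h$.

*Proof of Theorem 4.* Prepare $\phi$. Suppose that it fails for a polymatroid $h$, and let $f$ be a lift. By Lemma 6, the left side of (3) minus its right side is at most
$$(l-1)\gamma+\sum_ic_ih(\mathbf X_i)+\gamma-\sum_jd_jh(\mathbf Y_j)-l\gamma\ <\ 0.$$
If $\phi$ is not valid over $\Gamma^*$, then by Theorem 1 we may take $h$ to be a group function and $f$ to be entropic. Together with Lemma 5, this shows that $\phi$ and $\phi^\circ$ are equivalid.

They remain so if a negative term of $\phi^\circ$ is replaced by a lower bound that holds for all polymatroids and is an equality for lifts. We use
$$f(\mathbf X')\ge\tfrac12\big(f(\mathbf B_0)+f(\mathbf B_1)\big),\qquad f(\mathbf K_jE_j)\ge f(\mathbf B_j)-f(\mathbf B_j\setminus\mathbf K_jE_j).\tag{5}$$
For a lift, the first bound is an equality by Item 1 of Lemma 6. For the second, that item and subadditivity show that the left side is at most $(l/2+1)\gamma$ and the right side is at least $l\gamma-(l/2-1)\gamma$. So both sides equal $(l/2+1)\gamma$.

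After these replacements we have the equivalid inequality $\phi'$:
$$\sum_ic_if(\mathbf X_i^*\mathbf E)+\sum_j\Big(d_jf(Z_j)+f(\mathbf K_j\mathbf K_{j+1}E_j)+f(\mathbf B_j\setminus\mathbf K_jE_j)\Big)\ \ge\ \frac{l+1}{2}\big(f(\mathbf B_0)+f(\mathbf B_1)\big).\tag{6}$$
It has $2+l+\sum_j|\mathbf Y_j|$ variables and is computable in polynomial time.

Now apply the construction once more, to $\psi=\phi'$. Prepare $\psi$ with $l=4$, placing its two negative terms at positions $1$ and $3$ and taking $\mathbf Y_2=\mathbf Y_4=\emptyset$. In $\psi'$ we then have $\mathbf B_0=\{E_0,Z_2,Z_4\}$. After scaling, $\psi'$ has the form (2).

The two additional claims are witnessed by lifts. The second is immediate from Lemma 6. For the first, let $R$ be the support of the entropic lift. Both $\mathbf B_0$ and $\mathbf B_1$ are keys of $R$. Every set $\mathbf S$ occurring in (6) is uniformly distributed on its support, so $f(\mathbf S)=\log|R[\mathbf S]|$. ∎

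**Corollary 7.** *Validity over $\Gamma^*$ is co-r.e.-complete for inequalities of the form (2) with $|\mathbf B_0|=3$, even with a bounded number of variables. Some inequality of this form is valid over $\Gamma^*$ but not over $\Gamma$.*

*Proof.* Apply Theorem 4 to the instances of Theorem 2. After like terms are collected, their number of terms is bounded, and hence so is the number of new variables. For the second claim, apply Theorem 4 to the Zhang–Yeung inequality [25]. ∎

This hardness does not appear over normal polymatroids. If $s^{\mathbf V}$ violates (1), it still does so when we keep only one variable of $\mathbf V$ for each $\mathbf Y_j$ that $\mathbf V$ meets. For fixed $l$, validity over $\mathrm N$ is therefore in polynomial time.

### 3.2 Small negative terms

A *profile* is a non-increasing sequence $(p_1,\dots,p_l)$ with entries in $\{1,2,\dots\}\cup\{\infty\}$. An inequality *has* this profile if it is of the form (1) with $|\mathbf Y_j|\le p_j$ for all $j$.

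**Theorem 8.** *For each of the profiles $(\infty,3)$, $(\infty,2,2)$ and $(\infty,2,1,1)$, every inequality can be transformed in polynomial time into an equivalid one with that profile.*

*Proof.* The first profile is covered by Theorem 4. Let $\psi$ be prepared as in the proof of that theorem. The right side of $\psi^\circ$ is
$$f(\mathbf X')+f(\mathbf K_1E_1)+f(\mathbf K_3E_1)+f(Z_2E_0)+f(Z_4E_0).$$
Replace the first term by $f(\mathbf B_1)$ and the next two as in (5). These lower bounds are equalities for lifts. The remaining negative terms are on $\mathbf B_1$, $Z_2E_0$ and $Z_4E_0$, so the profile is $(\infty,2,2)$.

Next add a fresh variable $W$. For $j\in\{2,4\}$, submodularity and monotonicity give
$$f(Z_jE_0)\ \ge\ f(WE_0)+f(Z_j)-f(WZ_j).$$
Extend a lift by letting $W$ stand for $Z_2Z_4$. The bound then reads $3\gamma\ge4\gamma+\gamma-2\gamma$, so it is an equality. Using it as a replacement leaves negative terms on $\mathbf B_1$, $WE_0$, $Z_2$ and $Z_4$. ∎

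## 4 Tractable cases

We next show that the number three in Theorem 4 cannot be lowered. A *chain* is a family of sets linearly ordered by inclusion. Call a family of sets *almost a chain* if it consists of

- (a) a chain and any number of singletons, or
- (b) a chain and one set of size two.

**Theorem 9.** *For inequalities (1) whose sets $\mathbf Y_j$ are almost a chain, validity over $\mathrm N$, $\Gamma^*$ and $\Gamma$ coincide, and can be decided in polynomial time.*

The proof replaces a polymatroid by a smaller normal one that has the same negative terms. Part (a) of the next lemma adapts the normalization of Abo Khamis et al. [2], used in [13, 23] for singletons and the full set. Part (b) is a fractional relative of the multiple exchange property of matroid bases [11].

**Lemma 10.** *Let $h$ be a polymatroid over the ordered set $\mathbf X=\{A_1,\dots,A_n\}$.*

- *(a) Some normal $f\le h$ agrees with $h$ on all prefixes and singletons.*
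- *(b) For any distinct $B,C\in\mathbf X$, some normal $f\le h$ agrees with $h$ on all prefixes and on $BC$. It is a non-negative combination of functions $s^{\mathbf V}$ with $|\mathbf V|\le2$.*

*Proof.* (a) Put $m_i(A)=I(A;A_i\mid\mathbf P_{i-1})$ and $f(\mathbf S)=\sum_i\max_{A\in\mathbf S}m_i(A)$, with $\max\emptyset=0$. The $i$th summand is $\int_0^\infty s^{\{A\,\mid\, m_i(A)>t\}}(\mathbf S)\,dt$, so $f$ is normal. By the chain rule,
$$f(\mathbf S)\le\sum_iI(\mathbf S;A_i\mid\mathbf P_{i-1})=h(\mathbf S),$$
with equality on singletons. On prefixes, $f(\mathbf P_r)\ge\sum_{i\le r}m_i(A_i)=h(\mathbf P_r)$.

(b) Let $w$ be the greedy vector of $h$. For $\mathbf T\subseteq BC$ define
$$\rho_{\mathbf T}(\mathbf S)=\min\{h(\mathbf{TU})-w(\mathbf U)\mid\mathbf U\subseteq\mathbf X\setminus\mathbf S\}.$$
This function is non-negative and monotone, and the choice $\mathbf U=\mathbf X$ shows that $\rho_{\mathbf T}(\emptyset)=0$. It is also submodular. Indeed, if $\mathbf U,\mathbf U'$ are optimal for $\mathbf S,\mathbf S'$, then $\mathbf{UU}'$ and $\mathbf U\cap\mathbf U'$ are admissible for $\mathbf S\cap\mathbf S'$ and $\mathbf{SS}'$. Hence $\rho_{\mathbf T}$ is a polymatroid. Moreover $\rho_{BC}\le\rho_B+\rho_C$, because
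$$h(B\mathbf U)+h(C\mathbf U')\ge h(BC\mathbf{UU}')+w(\mathbf U\cap\mathbf U').$$

Let $z_{BC}$ be a greedy vector of $\rho_{BC}$. Then $z_{BC}(\mathbf X)=\rho_{BC}(\mathbf X)=h(BC)$. The choice $\mathbf U=\mathbf X\setminus A$ shows that $z_{BC}(A)\le\rho_{BC}(A)\le w(A)$.

We use the polymatroid sum theorem [22, Theorem 44.6]: a non-negative vector bounded on all sets by the sum of two polymatroids is the sum of two non-negative vectors bounded by the respective polymatroids. Thus $z_{BC}=z_B+z_C$ with $0\le z_B\le\rho_B$ and $0\le z_C\le\rho_C$. Put $z_\emptyset=0$ and
$$f=\sum_{A\in\mathbf X}\Big(z_B(A)\,s^{AB}+z_C(A)\,s^{AC}+\big(w(A)-z_{BC}(A)\big)s^{A}\Big).$$
For $\mathbf S\subseteq\mathbf X$ and $\mathbf T=\mathbf S\cap BC$ we obtain
$$f(\mathbf S)=w(\mathbf S)+z_{\mathbf T}(\mathbf X\setminus\mathbf S)\le w(\mathbf S)+\rho_{\mathbf T}(\mathbf X\setminus\mathbf S)\le h(\mathbf S),$$
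where the last step takes $\mathbf U=\mathbf S$. Since $f\ge w$, equality holds on prefixes. Finally, $f(BC)\ge z_{BC}(\mathbf X)=h(BC)$. ∎

*Proof of Theorem 9.* Order the variables so that the sets in the chain are prefixes. If a polymatroid violates (1), then so does the function $f$ of Lemma 10. Hence so does one of the step functions composing $f$. The three notions of validity therefore coincide.

In case (b), only $O(n^2)$ step functions need to be tested. In case (a), fix the first variable of $\mathbf V$. This determines $s^{\mathbf V}$ on all prefixes. The left side of (1) minus its right side, evaluated at $s^{\mathbf V}$, is then a submodular function of the rest of $\mathbf V$. We minimize each of these $n$ functions in polynomial time [12]. ∎

**Corollary 11.** *Let $p\neq(\infty,2,1)$ be a profile with $p_1=\infty$. If $p=(\infty,2)$, or if all entries after the first equal $1$, then validity for profile $p$ is in polynomial time over both $\Gamma^*$ and $\Gamma$. Otherwise it is polynomial-time equivalent to the unrestricted problem over each of these classes, and co-r.e.-complete over $\Gamma^*$.*

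*Proof.* The first claim follows from Theorem 9. In every other case, either $p_2\ge3$, or $p_2=p_3=2$, or $p_2=2$ and $p$ has length at least four. Theorems 8 and 2 then apply. ∎

The method of Theorem 9 fails for the excluded profile.

**Example 12.** The following inequality has profile $(3,2,1)$:
$$h(AWP)+h(BWQ)+h(ACQ)+h(BCP)+h(CW)+h(PQ)\ \ge\ 3h(WPQ)+h(AB)+h(C).$$
It is valid over $\mathrm N$. It suffices to test $s^{\mathbf V}$ where $\mathbf V$ has at most one variable from each set on the right. On the left, each of $W,P,Q,C$ occurs three times and each of $A,B$ twice. Two variables from different right-hand sets occur together exactly once. So one of $W,P,Q$ meets three terms alone, four together with $A$ or $B$, and five together with $C$. Any other non-empty $\mathbf V$ meets at least two terms, which suffices.

The inequality is not valid over $\Gamma^*$. Let $A,B$ be independent bits, each equal to $1$ with probability $1/4$. Let $W,P,Q,C$ indicate that $(A,B)$ equals $11$, $10$, $01$, $00$, respectively. The first four terms sum to $3h(AB)=3h(WPQ)$. Also, $h(CW)+h(PQ)-h(AB)$ is the entropy of $A\oplus B$. The left side minus the right side is thus $H_2(3/8)-H_2(7/16)<0$, where $H_2$ is the binary entropy function.

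## 5 Query upper bounds

A *conditional* is an expression $\sigma=(\mathbf V\mid\mathbf U)$, and $\mathbf U$ is its *conditioning set*. A degree constraint allows at most $2^{b_\sigma}$ values of $\mathbf V$ for each value of $\mathbf U$. It is a *cardinality constraint* if $\mathbf U=\emptyset$, and an FD if $b_\sigma=0$. For a set $\Sigma$ of conditionals over $\mathbf X$ with rational values $b_\sigma\ge0$, put
$$\text{Log-Bound}_{\mathcal K}(\Sigma,\mathbf b)=\sup\{h(\mathbf X)\mid h\in\mathcal K,\ h(\sigma)\le b_\sigma\text{ for all }\sigma\in\Sigma\}.$$
The choices $\mathcal K=\overline{\Gamma^*}$ and $\mathcal K=\Gamma$ give the *entropic* and *polymatroid log-bounds*. See [23] for their dual description by valid inequalities, which is the one used in [13].

For a query $Q$ with FDs $\Delta$, let $\beta_{\mathcal K}(Q,\Delta)$ be the log-bound in which each atom has a cardinality constraint of value $1$ and each FD has value $0$. Consider the entropic function of a uniformly random answer, divided by $\log N$. It satisfies these constraints, so
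$$\alpha(Q,\Delta)\le\beta_{\overline{\Gamma^*}}(Q,\Delta)\le\beta_\Gamma(Q,\Delta).\tag{7}$$

### 5.1 Two keys

We begin with the tractable side.

**Proposition 13.** *If the conditioning sets of $\Sigma$ are almost a chain, then the log-bounds over $\mathrm N$, $\overline{\Gamma^*}$ and $\Gamma$ coincide and are computable in polynomial time. In particular, $\alpha(Q,\Delta)$ is computable in polynomial time if $\Delta$ consists of two FDs, one of which has at most two variables on its left side.*

*Proof.* Lemma 10 preserves $h(\mathbf X)$ and does not increase any $h(\sigma)$, so the bounds coincide. The bound over $\mathrm N$ is a linear program with one unknown per step function. Its dual minimizes $\sum_\sigma w_\sigma b_\sigma$ over those $\mathbf w\ge0$ for which $\sum_\sigma w_\sigma h(\sigma)\ge h(\mathbf X)$ holds on all step functions. The proof of Theorem 9 gives a polynomial-time separation oracle, so the ellipsoid method applies [12].

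For the last claim, scale an optimal normal solution to have integer coefficients. It then equals $\mathbf S\mapsto\log|R[\mathbf S]|$, where $R$ is a direct product of two-tuple relations. The projections of $R$ form a database witnessing $\alpha\ge\beta_{\mathrm N}$. Now use (7). ∎

One more variable on the left side of that FD makes the problem undecidable.

**Theorem 14.** *Fix a rational $\theta>1$. Consider pairs $(Q,\Delta)$ where $\Delta$ consists of two keys of one atom, these keys partition the variables of the atom, and one of them has three variables. Deciding $\alpha(Q,\Delta)\le\theta$ is co-r.e.-complete, and $\beta_{\overline{\Gamma^*}}(Q,\Delta)\le\theta$ is undecidable. Moreover, some such pair satisfies $\beta_{\overline{\Gamma^*}}\le\theta<\beta_\Gamma$.*

*Proof.* If $\alpha>\theta$, a search through all finite databases finds a witness. So the first problem is co-r.e.

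For hardness, take an inequality $\phi$ and compute (2). Put $\mathbf X'=\mathbf B_0\mathbf B_1$. If both $\mathbf B_e$ are keys, the right side of (2) is $2h(\mathbf X')$. Clearing denominators and repeating terms, we can then write (2) as
$$h(\mathbf S_1)+\dots+h(\mathbf S_k)\ \ge\ q\,h(\mathbf X')\tag{8}$$
for a positive integer $q$. Add copies of $h(\mathbf X')$ to both sides until $k\le\theta q$ and $\theta q$ is an integer. This is possible because $\theta>1$. Then add terms $h(\emptyset)$ on the left until $k=\theta q$.

Introduce a variable $V_I$ for each $q$-element subset $I$ of $[k]$. Let $\mathbf V$ be the set of these variables, and put $\mathbf V_i=\{V_I\mid i\in I\}$. Define
$$Q=R_0(\mathbf X')\wedge\bigwedge_{i=1}^kR_i(\mathbf S_i\mathbf V_i),\qquad\Delta=\{\mathbf B_0\to\mathbf X',\ \mathbf B_1\to\mathbf X'\},$$
with both FDs attached to $R_0$.

Suppose that $\phi$ is valid over $\Gamma^*$. Then (8) holds for every almost entropic $h$ that satisfies the FDs. Each $V_I$ lies in exactly $q$ of the sets $\mathbf V_i$. By (8) and Shearer's lemma,
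$$\sum_ih(\mathbf S_i\mathbf V_i)\ \ge\ \sum_ih(\mathbf S_i)+\sum_ih(\mathbf V_i\mid\mathbf X')\ \ge\ q\,h(\mathbf X'\mathbf V).$$
Hence $\alpha\le\beta_{\overline{\Gamma^*}}\le k/q=\theta$.

Suppose that $\phi$ is not valid over $\Gamma^*$. Let $R$ be the relation from Theorem 4, and put $u_i=\log|R[\mathbf S_i]|$. Then
$$\delta=\log|R|-\frac1q\sum_iu_i>0.$$
Since $0<q<k$, the indicator vectors of the $q$-element sets span $\mathbb R^k$. Choose reals $y_I$ with $\sum_{I\ni i}y_I=-u_i$ for all $i$. For a large integer $t$, put $v_I=y_I+t/\binom{k-1}{q-1}$. Then
$$u_i+\sum_{I\ni i}v_I=t,\qquad\log|R|+\sum_Iv_I=\theta t+\delta.\tag{9}$$
Give $V_I$ a domain of size $\lfloor2^{v_I}\rfloor$. Form the Cartesian product of $R$ with all these domains, and let $D$ consist of its projections on the atoms. This database satisfies $\Delta$, and for large $t$ its relations have at most $N=2^t$ tuples. As $t\to\infty$, every $v_I$ tends to infinity. Thus
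$$|Q(D)|\ge(1-o(1))\,2^\delta N^\theta>N^\theta .$$
So $\beta_{\overline{\Gamma^*}}\ge\alpha>\theta$, and Theorem 2 gives the first two claims.

Finally, let $\phi$ be the Zhang–Yeung inequality, so that $\beta_{\overline{\Gamma^*}}\le\theta$. Take the polymatroid $f$ from Theorem 4. Repeat (9) with $u_i=f(\mathbf S_i)$ and with $f(\mathbf X')$ in place of $\log|R|$. For large $t$, the polymatroid
$$\mathbf S\mapsto\frac1t\Big(f(\mathbf S\cap\mathbf X')+\sum_{V_I\in\mathbf S}v_I\Big)$$
satisfies all constraints and has total value $\theta+\delta/t$. Hence $\beta_\Gamma>\theta$. ∎

Im et al. [15] reduced the polymatroid bound to instances with many small conditioning sets. Our construction bounds their number instead. The proof of the next theorem is in Appendix B.

**Theorem 15.** *Deciding whether $\text{Log-Bound}_\Gamma(\Sigma,\mathbf b)\ge\theta$, given $\Sigma$, $\mathbf b$ and a rational $\theta\ge0$, reduces in polynomial time to the same problem for instances consisting of cardinality constraints and two FDs.*

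### 5.2 Composite attributes

We now fix the pattern of the constraints and let the query vary. Let $\mathbf A$ be a finite set of attributes. A *substitution* assigns to the attributes pairwise disjoint non-empty sets of variables, called *blocks*. It acts on FDs and conditionals by replacing each attribute with its block.

For a set $\Delta$ of FDs over $\mathbf A$, a *$\Delta$-instance* is a query together with the image of $\Delta$ under a substitution whose blocks partition the variables of one atom. The other atoms are arbitrary. A *key of $\Delta$* is a set $\mathbf U$ such that $\Delta$ implies $\mathbf U\to\mathbf A$.

**Theorem 16.** *If $\Delta$ has exactly one minimal key, then the size exponent of $\Delta$-instances is computable in polynomial time. Otherwise, for every rational $\theta>1$, deciding whether it is at most $\theta$ is co-r.e.-complete.*

*Proof.* Let $\mathbf M$ consist of the attributes that lie in $\mathbf V\setminus\mathbf U$ for no FD $\mathbf U\to\mathbf V$ of $\Delta$. Every key contains $\mathbf M$, and $\mathbf A\setminus A$ is a key for each $A\notin\mathbf M$. So $\mathbf M$ is the intersection of all keys. The minimal key is therefore unique exactly when $\mathbf M$ is a key.

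Suppose that $\mathbf M$ is a key. Given an instance with query $Q$, obtain $Q_0$ by deleting the blocks of $\mathbf A\setminus\mathbf M$ from all atoms. An answer of $Q$ is determined by its projection on the remaining variables. Conversely, adding constant columns to a database for $Q_0$ gives a database for $Q$ that satisfies the FDs and has equally many answers. The size exponent is thus the fractional edge cover number of $Q_0$.

Otherwise, choose a maximal non-key $\mathbf Z\supseteq\mathbf M$. It is closed under $\Delta$, and $\mathbf ZA$ is a key for every $A\notin\mathbf Z$. At least two attributes lie outside $\mathbf Z$, since $\mathbf A\setminus A$ is a key for $A\notin\mathbf M$.

Take a query $Q$ with keys $\mathbf B_0,\mathbf B_1$ as in Theorem 14. Substitute $\mathbf B_0$ and $\mathbf B_1$ for two attributes outside $\mathbf Z$, and regard each other attribute as a fresh variable. Add all the fresh variables to the keyed atom, and add $\mathbf Z$ to every other atom. This gives a $\Delta$-instance $Q'$.

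A database for $Q$ extends to one for $Q'$ with the same relation sizes and output size. Make the columns in $\mathbf Z$ constant, and fill the other new columns with a tuple identifier. An FD whose left side lies within $\mathbf Z$ holds because $\mathbf Z$ is closed. Any other FD holds because its left side determines the tuple. So the exponent of $Q'$ is at least that of $Q$.

Conversely, suppose that the exponent of $Q$ is at most $\theta$. Take a database for $Q'$ that satisfies the FDs and has at most $N$ tuples in each of its $a$ relations. Split it by the value $z$ of $\mathbf Z$. In each part, both $\mathbf B_0$ and $\mathbf B_1$ determine all columns of the keyed atom. If the largest relation of the part has $N_z$ tuples, the part thus yields at most $N_z^\theta$ answers. In total there are at most
$$\sum_zN_z^\theta\le\Big(\sum_zN_z\Big)^\theta\le(aN)^\theta$$
answers. Hence the exponent of $Q'$ is at most $\theta$, and Theorem 14 gives hardness. Membership in co-r.e. follows as before. ∎

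For a set $\Sigma$ of conditionals over $\mathbf A$, a *$\Sigma$-instance* consists of the image of $\Sigma$ under a substitution and any cardinality constraints, possibly on further variables. All values $b_\sigma$ are part of the instance. The *dependency graph* of $\Sigma$ has an edge from $A$ to $B$ whenever $A\in\mathbf U$ and $B\in\mathbf V\setminus\mathbf U$ for some $(\mathbf V\mid\mathbf U)\in\Sigma$. The set $\Sigma$ is *acyclic* if this graph is.

**Theorem 17.** *If $\Sigma$ is acyclic, then the entropic log-bound of $\Sigma$-instances is computable in polynomial time. Otherwise, for every rational $\theta>1$, it is undecidable whether this bound is at most $\theta$.*

*Proof.* Substitutions and cardinality constraints preserve acyclicity. The first claim is therefore the theorem of Ngo [21] that, for acyclic constraints, the entropic and polymatroid bounds coincide and are computable in polynomial time.

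Otherwise, let $A_1,\dots,A_m$ be a shortest cycle of the dependency graph, so $m\ge2$. For each $i$, choose a conditional $\sigma_i$ that gives the edge from $A_i$ to $A_{i+1}$. Its conditioning set meets the cycle only in $A_i$, since a second common attribute would give a shorter cycle.

Take $(Q,\Delta)$ as in Theorem 14. Substitute $\mathbf B_0$ for $A_1$ and $\mathbf B_1$ for $A_2$, and regard the other attributes as fresh variables. Give each $\sigma_i$ the value $0$ and the other conditionals of $\Sigma$ the value $1$. Add cardinality constraints of value $1$ for the atoms of $Q$ and for the union of all blocks. Add one of value $0$ for each attribute off the cycle.

Under any feasible $h$, the attributes off the cycle have value zero and the blocks on the cycle determine one another. So the restriction of $h$ to the variables of $Q$ is feasible for $(Q,\Delta)$ and has the same total value. Conversely, a feasible function for $(Q,\Delta)$ extends by Lemma 3. Let $A_3,\dots,A_m$ stand for $\mathbf B_0\mathbf B_1$, and let the attributes off the cycle stand for $\emptyset$. The extension satisfies all constraints. The entropic log-bound of the instance thus equals $\beta_{\overline{\Gamma^*}}(Q,\Delta)$, and Theorem 14 applies. ∎

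## 6 Conclusion

The information inequality problem reaches its full difficulty one term beyond Shearer's lemma. The table summarizes the profiles that have an unrestricted entry.

| Sizes of the negative terms | Over $\Gamma^*$ | Over $\Gamma$ |
|---|---|---|
| $(\infty)$, $(\infty,1,\dots,1)$, $(\infty,2)$ | polynomial time | polynomial time |
| $(\infty,2,1)$ | open | open |
| $(\infty,3)$, $(\infty,2,2)$, $(\infty,2,1,1)$, and all larger profiles | co-r.e.-complete | as hard as the general problem |

For queries, bounding the number of non-cardinality constraints by two does not make the size bounds easier. Among fixed patterns of degree constraints on composite attributes, the acyclic ones are the only tractable ones.

We have not settled the profile $(\infty,2,1)$. Example 12 shows that step functions do not decide it. Our undecidability results also concern exact thresholds only. The group in Theorem 1 may be very large compared with the violation it witnesses, so the reduction gives no fixed gap. It would be interesting to know how well the size exponent of a query with two keys can be approximated.

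## A Lifting a polymatroid

We prove Lemma 6 for an arbitrary polymatroid $h$ and $\gamma\ge h(\mathbf X)$. First extend $h$ to $\mathbf XZ_1\cdots Z_l$ by
$$h\big(\mathbf S\cup\{Z_j\mid j\in J\}\big)=\min\Big\{\gamma,\ h(\mathbf S)+\sum_{j\in J}\big(\gamma-h(\mathbf Y_j)\big)\Big\}.$$
This is the truncation of a sum of polymatroids, and hence a polymatroid. It satisfies $h(Z_j)=\gamma-h(\mathbf Y_j)$ and $h(\mathbf Y_jZ_j)=\gamma$.

For $\mathbf S\subseteq\mathbf K_1\cdots\mathbf K_l$ and $C\subseteq[l]$, obtain $\mathbf S_C$ from $\mathbf S\cap\bigcup_{j\in C}\mathbf K_j$ by replacing each copy $A^j$ with $A$. For a set $T$ of edges of the cycle on $[l]$, define
$$F(\mathbf S\cup T)=l\gamma-\sum_C\big(\gamma-h(\mathbf S_C)\big),$$
where $C$ ranges over the connected components of the graph $([l],T)$. Then $F(\emptyset)=0$. To see that $F$ is a polymatroid, it suffices to check that the increment caused by a new element is non-negative and does not grow with $\mathbf S\cup T$.

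- Adding a variable of $\mathbf K_j$ increases $F$ by $h(A\mid\mathbf S_C)$. Here $C$ is the component of $j$, and $A$ is either $Z_j$ or the original of the copy. This increment is non-negative. It does not grow, because $\mathbf S_C$ grows with $\mathbf S$ and $T$.
- Adding an edge inside a component leaves $F$ unchanged. Adding an edge between distinct components $C,C'$ increases $F$ by $\gamma-I(\mathbf S_C;\mathbf S_{C'})\ge0$. As $\mathbf S$ and $T$ grow, either the mutual information does not decrease, or the two components merge and the increment becomes zero.

Obtain $f$ from $F$ by letting $E_e$ stand for the perfect matching $\{\{j,j+1\}\mid j\equiv e\}$, as in Lemma 3. We verify the claimed values.

With no edges, the components are single vertices, which gives $f(\mathbf K_j)=\gamma$ and $f(Z_j)=\gamma-h(\mathbf Y_j)$. With one matching there are $l/2$ components, so $f(E_e)=l\gamma/2$. A component $C$ has $h(\mathbf S_C)=\gamma$ as soon as $\mathbf K_j\subseteq\mathbf S$ for some $j\in C$. This gives Item 2 and $f(\mathbf B_e)=f(\mathbf X')=l\gamma$. With both matchings there is one component. Thus $f(\mathbf E)=(l-1)\gamma$, and for $\mathbf S\subseteq\mathbf X$,
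$$f(\mathbf S^*\mid\mathbf E)=h(\mathbf S\cap\mathbf Y_1\cdots\mathbf Y_l)\le h(\mathbf S).\qquad∎$$

## B Reduction of the polymatroid bound to two keys

We prove Theorem 15. A *system* over $\mathbf X$ consists of requirements
$$h(\mathbf X)\le\gamma,\qquad h(\mathbf X_i)\le b_i,\qquad h(\mathbf Y_j)\ge a_j,$$
with non-negative rational constants and $a_j\le\gamma$. It is *solvable* if some polymatroid satisfies it.

We first turn the given instance into a system. Let $m=|\Sigma|$. For each $\sigma=(\mathbf V\mid\mathbf U)$ add two variables $P_\sigma,P'_\sigma$, and let $\mathbf P$ be the set of all added variables. Put $\gamma=(m+1)\theta$ and require
$$h(\mathbf{XP})=\gamma,\qquad h(\mathbf P)\le m\theta,\qquad h(\mathbf{UV}P_\sigma)\le\theta+b_\sigma,\qquad h(\mathbf UP_\sigma)\ge\theta.$$
If $h$ is a solution, then $h(\mathbf V\mid\mathbf{UP})\le h(\mathbf V\mid\mathbf UP_\sigma)\le b_\sigma$ and $h(\mathbf X\mid\mathbf P)\ge\theta$. So $h(\,\cdot\mid\mathbf P)$ shows that the log-bound is at least $\theta$.

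Conversely, suppose that the log-bound is at least $\theta$. Since it is the value of a linear program, some feasible $h$ has $h(\mathbf X)\ge\theta$. Truncation at $\theta$ increases no conditional, so we may assume $h(\mathbf X)=\theta$. Extend $h$ additively, giving $P_\sigma$ the weight $\theta-h(\mathbf U)$ and $P'_\sigma$ the weight $h(\mathbf U)$. This solves the system.

Now take any system. Pad it with requirements $h(\emptyset)\ge0$ so that the number $l$ of lower bounds is even and at least four. With the variables of Section 3.1, impose the two FDs $\mathbf B_e\to\mathbf X'$ and the cardinality constraints
$$\begin{gathered}f(\mathbf X')\le l\gamma,\qquad f(\mathbf E)\le(l-1)\gamma,\qquad f(\mathbf K_j)\le\gamma,\qquad f(Z_j)\le\gamma-a_j,\\ f(\mathbf K_j\mathbf K_{j+1}E_j)\le(l/2+1)\gamma,\qquad f(\mathbf X_i^*\mathbf E)\le(l-1)\gamma+b_i.\end{gathered}$$
We claim that the system is solvable exactly when the polymatroid log-bound of these constraints is at least $l\gamma$. If $h$ is a solution, then by Lemma 6 its lift satisfies the constraints and has $f(\mathbf X')=l\gamma$.

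Conversely, let $f$ be feasible with $f(\mathbf X')=l\gamma$. The FDs give $f(\mathbf B_j)=l\gamma$, and therefore
$$f(\mathbf K_jE_j)\ge l\gamma-(l/2-1)\gamma\ge f(\mathbf K_j\mathbf K_{j+1}E_j).$$
All conditionals in (4) thus vanish, so $f(\mathbf K_j\mathbf E)=l\gamma$ for every $j$. The constraints on $\mathbf K_j$ and $\mathbf E$ then force $f(\mathbf E)=(l-1)\gamma$. The polymatroid $h(\mathbf S)=f(\mathbf S^*\mid\mathbf E)$ satisfies $h(\mathbf X)\le\gamma$ and $h(\mathbf X_i)\le b_i$. It also satisfies
$$h(\mathbf Y_j)\ge f(\mathbf K_j\mathbf E)-f(Z_j)-f(\mathbf E)\ge a_j.$$
Hence $h$ solves the system. Both steps take polynomial time. ∎
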